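# A sharp computational threshold for denoising modulo 1 samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we observe noisy modulo 1 samples $y_i$ of a smooth function at the $n$ vertices of a graph with Laplacian $L$, and let $z_i=e^{2\pi\iota y_i}$. Cucuringu and Tyagi proposed to denoise them by minimizing $\|\mathbf g-\mathbf z\|_2^2+\lambda\,\mathbf g^*L\mathbf g$ over vectors with unit-modulus entries. We show that this nonconvex problem has a computational phase transition at $\lambda\|L\|=1$. If $\lambda\|L\|\le1$, then on every graph and for all data it has a single local minimizer, its semidefinite relaxation is tight, and coordinate descent solves it efficiently. On the 8-neighbor image grid this covers all $\lambda\le1/12$. For every fixed rational $\lambda>1/12$, we prove that the problem on that grid is NP-hard, even to additive error $n^{1-\delta}$. The analogous dichotomy holds in every dimension $d\ge2$.

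We also prove that the rank-3 Burer–Monteiro factorization of the relaxation has no spurious second-order critical points, for any graph, data and $\lambda$, and that rank 2 does not suffice. Along the way, we disprove a conjecture of Condat on tightness for trees.

## 1 Introduction

Many sensors record a real signal only up to an integer multiple of a fixed modulus. Self-reset analog-to-digital converters do so by design, while radar interferometry and magnetic resonance imaging do so because they measure a phase. A common strategy is to denoise the wrapped samples first and to unwrap them afterwards.

For the first stage, Cucuringu and Tyagi (2020) place the samples on the unit circle and solve a least-squares problem with a graph Laplacian penalty. This is a nonconvex quadratically constrained quadratic program (QCQP). It is also the Tikhonov model for circle-valued images (Condat, 2022), and the ground state problem of the ferromagnetic XY model in a site-dependent field. Their work raises two questions.

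**When can the estimator be computed?** Quadratic optimization over unit-modulus vectors is NP-hard in general. Here, however, the quadratic term is a fixed Laplacian, and the data enter only linearly. Cucuringu and Tyagi left the complexity open, and Fanuel and Tyagi (2022) and Tyagi (2022) raised it again.

**Why do the relaxations work?** The semidefinite programming (SDP) relaxation performs well in experiments. It does so even when factorized at rank $p=3$, although the general theory asks for $p\approx\sqrt n$.

**Overview of approach and contributions.** The parameter that governs the problem is $\lambda\|L\|$, where $\lambda$ is the regularization weight. Our results are as follows.

1. If $\lambda\|L\|\le1$, the QCQP has one local minimizer and the SDP is tight, with no assumption on the graph, signal or noise. For bounded degree and $\lambda\|L\|$ bounded away from 1, coordinate descent solves it in near-linear time (Theorem 1). The proof tests the optimality equations against the Perron vector of the dual certificate.

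2. The condition is sharp for the SDP on all the grids used by Cucuringu and Tyagi. Beyond it, the relaxation gap can be of order $n$ (Theorem 2).

3. On image grids of dimension $d\ge2$, the condition is sharp for *every* polynomial-time algorithm, unless P = NP (Theorem 3). Just above the threshold, alternating data have two optimal fits. We use these as bits, and couple them with either sign through the data alone.

4. For all $\lambda$, every second-order critical point of the rank-3 factorization solves the SDP, and this fails at rank 2 (Theorem 4).

**Outline of paper.** Section 2 sets up the problem. Sections 3 and 4 treat the two sides of the threshold, and Section 5 analyzes the factorization. Section 6 discusses related work and Section 7 concludes. The appendices contain the deferred proofs.

## 2 Problem setup

Let $G=(V,E)$ be a connected graph on $n\ge2$ vertices, with adjacency matrix $A$, Laplacian $L$ and maximum degree $\Delta$. Let $\mathcal C_n=\{\mathbf g\in\mathbb C^n:|g_i|=1\}$. Given $\lambda>0$ and samples $y_i\in[0,1)$, put $z_i=e^{2\pi\iota y_i}$. The QCQP is
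$$F^\star=\min_{\mathbf g\in\mathcal C_n}F(\mathbf g),\qquad F(\mathbf g)=\sum_{i\in V}|g_i-z_i|^2+\lambda\sum_{\{i,j\}\in E}|g_i-g_j|^2. \tag{2.1}$$
Its SDP relaxation, over Hermitian matrices of order $n+1$, is
$$F_{\rm sdp}=\min_{W\succeq0,\ W_{ii}=1}\ 2n+\operatorname{tr}(TW),\qquad T=\begin{pmatrix}\lambda L&-\mathbf z\\-\mathbf z^*&0\end{pmatrix}. \tag{2.2}$$
We call it *tight* if $F_{\rm sdp}=F^\star$.

**Factorization.** Let $Z=[\mathbf z,0,\dots,0]\in\mathbb C^{n\times p}$. The rank-$p$ Burer–Monteiro problem is to minimize
$$F(Y)=\|Y-Z\|_F^2+\lambda\langle Y,LY\rangle\quad\text{over }Y\in\mathbb C^{n\times p}\text{ with unit rows}. \tag{2.3}$$
If $\mathbf u$ is the first column of $Y$, then $W(Y)=\begin{pmatrix}YY^*&\mathbf u\\\mathbf u^*&1\end{pmatrix}$ is feasible for (2.2) and has value $F(Y)$. Every feasible $W$ of rank at most $p$ has this form. Thus $p=1$ gives (2.1), and $p=n+1$ gives (2.2). Cucuringu and Tyagi use $\mathbf u=Y\mathbf v$ with a free unit vector $\mathbf v$. By unitary invariance, fixing $\mathbf v=\mathbf e_1$ affects neither optimality nor second-order criticality.

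**Certificates.** A *multiplier matrix* is a matrix $S=D-\lambda A$ with $D$ real and diagonal. On the feasible set, $F(Y)=\langle Y,SY\rangle-2\langle Z,Y\rangle+\text{const}$. Hence, for feasible $Y$ and $Y'$,
$$F(Y')-F(Y)=\langle Y'-Y,S(Y'-Y)\rangle+2\langle SY-Z,\,Y'-Y\rangle. \tag{2.4}$$
Padding $Y$ with zero columns shows that $W(Y)$ solves (2.2) whenever $SY=Z$ and $S\succeq0$. By the Perron–Frobenius theorem, the smallest eigenvalue of $S$ is simple, and it is the only eigenvalue with an entrywise positive eigenvector.

**Grids.** A grid has $V=\{1,\dots,m\}^d$, with $x\sim x'$ when $x-x'\in\mathcal N$. The *Chebychev grid of radius $k$*, used by Cucuringu and Tyagi, has $\mathcal N=\{v\in\mathbb Z^d:0<\|v\|_\infty\le k\}$. The *nearest-neighbor grid* has $\mathcal N=\{v\in\mathbb Z^d:\|v\|_1=1\}$. Define
$$\mu(\xi)=\sum_{v\in\mathcal N}\big(1-\cos(\xi\cdot v)\big),\qquad\Lambda=\max_{\xi\in\mathbb R^d}\mu(\xi).$$
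Then $\Lambda$ is the norm of the Laplacian on $\mathbb Z^d$, and $\|L\|\le\Lambda$ for every $m$. By an *image grid* we mean one of the following:

- the Chebychev grid of radius 1, where $\mu(\xi)=3^d-\prod_a(1+2\cos\xi_a)$ and $\Lambda=4\cdot3^{d-1}$;
- the nearest-neighbor grid, where $\Lambda=4d$.

**Notation.** We write $\iota=\sqrt{-1}$ and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. The spectral norm is $\|\cdot\|$, and $\circ$ is the entrywise product.

## 3 Analysis below the threshold

For $\mathbf g\in\mathcal C_n$, define the local field and the residual by
$$b_i=z_i+\lambda\sum_{j\sim i}g_j,\qquad r_i=|b_i|g_i-b_i .$$
As a function of $g_i$ alone, $F$ equals $-2\operatorname{Re}(\bar b_ig_i)$ plus a constant. This suggests the following method, in which $c_\Delta=1/(2\Delta+2)$.

> **Algorithm 1** (thresholded coordinate descent)
>
> **Input:** $G$, $\mathbf z$, $\lambda$ and $\varepsilon\in(0,1)$.
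>
> 1. Set $\mathbf g=\mathbf z$ and $\delta=4$.
> 2. Halve $\delta$. While some $i$ has $|r_i|>\delta$, set $g_i=b_i/|b_i|$.
> 3. If $\delta\le c_\Delta\varepsilon/8$, output $\mathbf g$. Otherwise return to step 2.

**Theorem 1.** *Suppose that $\gamma:=1-\lambda\|L\|\ge0$. For every $\mathbf z\in\mathcal C_n$, the following hold.*

1. *Problem (2.1) has a unique minimizer $\widehat{\mathbf g}$, and $W(\widehat{\mathbf g})$ is the unique solution of (2.2). Moreover, $F(\mathbf g)-F^\star\ge\gamma\|\mathbf g-\widehat{\mathbf g}\|_2^2$ on $\mathcal C_n$.*
2. *Every $\mathbf g\in\mathcal C_n$ that cannot be improved by changing one entry equals $\widehat{\mathbf g}$. In particular, there is no other local minimizer.*
3. *Algorithm 1 outputs $\mathbf g$ with $F(\mathbf g)\le F^\star+\varepsilon n$. The number of arithmetic operations and square roots it uses is*
$$O\Big(\Delta^2n\,\min\big\{\Delta/\varepsilon,\ \gamma^{-1}\log(2\Delta/\varepsilon)\big\}\Big).$$

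We make three comments before giving the proof.

1. The tightness theorem of Fanuel and Tyagi (2022) requires both $\lambda\Delta$ and the $\ell_\infty$ norm of the noise to be small. Theorem 1 has no noise condition, and Section 4 shows that its condition on $\lambda$ is optimal.
2. Corollaries 1 and 2 of Cucuringu and Tyagi assume $\lambda<1/(2((2k+1)^d-1))$, which implies $\gamma>0$. In that whole range, the QCQP can be solved without any relaxation.
3. Diagonal dominance of the certificate would only reach $2\lambda\Delta\le1$. On the 8-neighbor grid this gives $1/16$, short of the true threshold $1/12$.

**Proof of Theorem 1.** The main step is the following inequality.

**Lemma 1.** *Let $\mathbf g\in\mathcal C_n$, let $S$ be a multiplier matrix, and put $\mathbf r=S\mathbf g-\mathbf z$. If $S\boldsymbol\psi=\nu\boldsymbol\psi$ for a real unit vector $\boldsymbol\psi$, then*
$$\nu\sum_i\psi_i^2\operatorname{Re}(\bar z_ig_i)\ \ge\ 1-\|\mathbf r\|_\infty-\lambda\|L\|^{1/2}\langle\boldsymbol\psi\circ\mathbf g,L(\boldsymbol\psi\circ\mathbf g)\rangle^{1/2}\ \ge\ \gamma-\|\mathbf r\|_\infty. \tag{3.1}$$

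*Proof.* The diagonal of $S$ cancels in $\psi_i(S\mathbf g)_i-g_i(S\boldsymbol\psi)_i$. This leaves
$$\psi_i(z_i+r_i-\nu g_i)=\lambda\sum_{j\sim i}(\psi_jg_i-\psi_ig_j).$$
Multiply by $\psi_i\bar z_i$ and sum over $i$. Since the summand on the right is antisymmetric in $i$ and $j$,
$$\sum_i\psi_i^2(1+\bar z_ir_i-\nu\bar z_ig_i)=\lambda\sum_{\{i,j\}\in E}(\psi_i\bar z_i-\psi_j\bar z_j)(\psi_jg_i-\psi_ig_j).$$
Because $|g_i|=|g_j|=1$, we have $|\psi_jg_i-\psi_ig_j|=|\psi_ig_i-\psi_jg_j|$. By Cauchy–Schwarz, the right side therefore has modulus at most
$$\lambda\,\langle\boldsymbol\psi\circ\mathbf z,L(\boldsymbol\psi\circ\mathbf z)\rangle^{1/2}\langle\boldsymbol\psi\circ\mathbf g,L(\boldsymbol\psi\circ\mathbf g)\rangle^{1/2}.$$
Both $\boldsymbol\psi\circ\mathbf z$ and $\boldsymbol\psi\circ\mathbf g$ are unit vectors. Taking real parts gives (3.1). ∎

We apply the lemma with $S=\operatorname{diag}(|b_i|)-\lambda A$, for which $S\mathbf g-\mathbf z$ is the residual defined above. We take $\nu$ to be the smallest eigenvalue of $S$.

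The graph contains a star with $\Delta$ edges, so $\|L\|\ge\Delta+1$. Hence $|b_i-z_i|\le\lambda\Delta\le\Delta/(\Delta+1)$, which gives
$$0<|b_i|\le2,\qquad\operatorname{Re}\big(\bar z_ib_i/|b_i|\big)\ge c_\Delta. \tag{3.2}$$

*Parts 1 and 2.* Let $\mathbf g$ be optimal in each entry separately. Every local minimizer has this property, since a nonzero linear function has only one local minimum on the circle. Then $g_i=b_i/|b_i|$ and $\mathbf r=0$. By (3.2), the sum on the left of (3.1) lies in $[c_\Delta,1]$, so $\nu\ge\gamma\ge0$. By (2.4), $W(\mathbf g)$ solves the SDP and the growth bound holds.

It remains to prove uniqueness, which is immediate from (2.4) if $\nu>0$. If $\nu=0$, then equality holds throughout (3.1). So $\boldsymbol\psi\circ\mathbf g$ is a top eigenvector of $L$ and is orthogonal to the constants, that is, $\boldsymbol\psi^T\mathbf g=0$. By (2.4), any optimal $Y'$ equals $[\mathbf g,0,\dots,0]+\boldsymbol\psi\mathbf c^T$ for some vector $\mathbf c$. Then $n=\|Y'\|_F^2=n+\|\mathbf c\|_2^2$, so $\mathbf c=0$.

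*Part 3.* By (3.2), all iterates satisfy $\operatorname{Re}(\bar z_ig_i)\ge c_\Delta$. Suppose an iterate has $\|\mathbf r\|_\infty\le\delta$. Then (3.1) gives $\nu\ge-\delta/c_\Delta$, and it gives $\nu\ge\gamma/2$ if $\delta\le\gamma/2$. By (2.4),
$$F(\mathbf g)-F^\star\le2\delta\sqrt n\,\|\mathbf g-\widehat{\mathbf g}\|_2-\nu\|\mathbf g-\widehat{\mathbf g}\|_2^2 .$$
Since $\|\mathbf g-\widehat{\mathbf g}\|_2\le2\sqrt n$, this is at most $8n\delta/c_\Delta$, which proves the claimed accuracy. When $\delta\le\gamma/2$, it is also at most $2n\delta^2/\gamma$. In all cases,
$$F(\mathbf g)-F^\star\le16c_\Delta^{-1}n\min\{\delta,\delta^2/\gamma\}.$$

The round with threshold $\delta$ starts with $\|\mathbf r\|_\infty\le2\delta$. Each of its updates lowers $F$ by $|r_i|^2/|b_i|\ge\delta^2/2$. It therefore makes $O(\Delta n\min\{1/\delta,1/\gamma\})$ updates. An update costs $O(\Delta)$ operations if we maintain the $b_i$ and a list of the vertices with $|r_i|>\delta$. Summing over the rounds completes the proof of Theorem 1. ∎

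## 4 Analysis above the threshold

### 4.1 Failure of the convex relaxations

On a grid, Theorem 1 applies whenever $\lambda\le1/\Lambda$. No larger constant is possible.

**Theorem 2.** *Consider the Chebychev grids of a fixed radius, or the nearest-neighbor grids, in a fixed dimension $d\ge1$. For every $\lambda>1/\Lambda$ there is $c>0$ such that, for all large $m$, some $\mathbf z\in\mathcal C_n$ has $F^\star-F_{\rm sdp}\ge cn$.*

Condat (2022) introduced an edgewise relaxation. It keeps only the entries of $W$ that appear in the objective of (2.2). For each edge $\{i,j\}$, it requires the $3\times3$ principal submatrix on $\{i,j,n+1\}$ to be positive semidefinite with unit diagonal. He conjectured that it is tight on graphs without cycles.

**Corollary 1.** *The edgewise relaxation has value $F_{\rm sdp}$ on every graph. It is therefore tight when $\lambda\|L\|\le1$. For every $\lambda>1/4$, it fails to be tight for some data on a path.*

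**Proof of Theorem 2.** Choose $\xi$ with $\lambda\mu(\xi)>1$ and $\xi_1\notin\pi\mathbb Z$. Put $z_x=e^{\iota\xi\cdot x}$ and $\rho=1/(\lambda\mu(\xi))<1$. We have $(L\mathbf z)_x=\mu(\xi)z_x$ except at $O(m^{d-1})$ vertices. Completing the square gives, for all feasible $Y$,
$$F(Y)=\lambda\langle Y-\rho Z,L(Y-\rho Z)\rangle+(2-\rho)n+O(m^{d-1}).$$
The quadratic form vanishes at $Y=[\rho\mathbf z,\sqrt{1-\rho^2}\,\mathbf 1]$.

Now let $\mathbf g\in\mathcal C_n$, and consider three consecutive vertices in direction $\mathbf e_1$. Their values of $z$ are distinct. If $\mathbf g-\rho\mathbf z$ took a single value $w$ on them, then $-w$ would be at distance 1 from three distinct points of the circle of radius $\rho$. This is impossible, because only the center is equidistant from three such points, and $\rho\ne1$.

By compactness and rotation invariance, the two edges joining such a triple contribute at least a fixed positive amount to the quadratic form. There are $\lfloor m/3\rfloor m^{d-1}$ disjoint triples, and the claim follows. ∎

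**Proof of Corollary 1.** The edgewise relaxation has fewer constraints than (2.2), so its value is at most $F_{\rm sdp}$. Conversely, take one of its feasible points, and put $u_i=W_{i,n+1}$ and $\psi_i=\sqrt{1-|u_i|^2}$. The Schur complement gives $|W_{ij}-u_i\bar u_j|\le\psi_i\psi_j$ on each edge. The objective is decreasing in each $\operatorname{Re}W_{ij}$, so $Y=[\mathbf u,\boldsymbol\psi]$ does at least as well. The remaining claims follow from Theorems 1 and 2, since $\Lambda=4$ for paths. ∎

### 4.2 NP-hardness

Our main hardness result says that on image grids no efficient method can go beyond the SDP.

**Theorem 3.** *Fix $d\ge2$, either type of image grid, a rational $\lambda>1/\Lambda$, and $\delta>0$. Given rational samples $y_x\in[0,1)$, it is NP-hard to compute $F^\star$ within additive error $n^{1-\delta}$.*

Together with Theorem 1, this gives the following dichotomy. Call a class of instances *tractable* if $F^\star$ can be computed within additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

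**Corollary 2.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *For fixed rational $\lambda$, problem (2.1) on image grids of dimension $d\ge2$ is tractable if and only if $\lambda\le1/\Lambda$. For $d=2$, the threshold is $1/12$ with 8 neighbors and $1/8$ with 4 neighbors.*
2. *The class of all instances with $\lambda\|L\|\le\theta$, on arbitrary graphs, is tractable if and only if $\theta\le1$.*

Two features of Theorem 3 are necessary.

1. The error $n^{1-\delta}$ cannot be replaced by $\varepsilon n$. That accuracy is reached by cutting the grid into boxes of side $O(1/\varepsilon)$ and solving each box by exhaustive search over a mesh of angles.
2. The condition $d\ge2$ is needed. For $d=1$ and fixed $k$, dynamic programming over a mesh of angles makes the problem tractable.

**Proof of Theorem 3.** The proof rests on the fact that (2.1) can simulate any nearest-neighbor Ising model. We work on the periodic version of the grid, whose extra edges change $F$ by $O(n^{1-1/d})$.

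**Proposition 1.** *Under the assumptions of Theorem 3, there are constants $\kappa\in\mathbb Q_{>0}$, $C$ and $t_0$ with the following property. Let $N\ge3$ and*
$$H(\boldsymbol\sigma)=\sum_{i}\sum_{a=1}^dJ_{i,a}\,\sigma_i\sigma_{i+\mathbf e_a}+\sum_ih_i\sigma_i,\qquad\sigma_i\in\{\pm1\},\quad i\in(\mathbb Z/N)^d,$$
*with rational coefficients in $[-1,1]$. Let $t\ge t_0$ be even, and put $M=t^3$. In time polynomial in $t$ and the size of $H$, one can compute rational samples on the periodic grid of side $NM$, and a rational $K$, such that*
$$\big|F^\star-K-\kappa M^{d-1}\min H\big|\le CN^dM^{d-1}/t. \tag{4.1}$$

The proof is given in Appendix A. Each spin is a large cube filled with alternating data. Adjacent cubes are separated by a layer of constant data, which couples them weakly and favors agreement. Slowly rotating the data through the angle $\pi$ reverses the sign of this coupling.

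We use two known facts. First, computing the independence number $\alpha(\Gamma)$ of a planar graph $\Gamma$ of maximum degree 3 is NP-hard (Garey and Johnson, 1977). Second, such a graph can be drawn in polynomial time in a square grid of polynomial side $N_0$, with its edges as internally disjoint grid paths (Tamassia and Tollis, 1989).

Give each grid point $i$ a variable $b_i=(1+\sigma_i)/2$. Charge $-b_v$ for each vertex $v$ of $\Gamma$. For each path $i_0,\dots,i_l$ representing an edge, charge
$$\sum_{j=0}^{l-2}|b_{i_j}-b_{i_{j+1}}|+b_{i_{l-1}}b_{i_l}.$$
The minimum of this charge over the interior variables is $b_{i_0}b_{i_l}$. Removing one endpoint of an edge with both endpoints selected never increases $\sum_{\{u,v\}}b_ub_v-\sum_vb_v$. So the minimum total charge is $-\alpha(\Gamma)$. Up to a known constant, the total charge is an Ising Hamiltonian with coefficients in $[-1,1]$.

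Place the drawing in a $d$-dimensional cube of side $N_0$, and tile the torus of side $N=RN_0$ with $R^d$ non-interacting copies. Then $\min H=-R^d\alpha(\Gamma)$, up to a known constant. Taking $t$ to be a large constant multiple of $N_0^d$ makes the error in (4.1) at most $\kappa R^dM^{d-1}/8$.

We may assume $\delta\le1/d$. The approximation error and the periodic edges together contribute
$$O(n^{1-\delta})=O\big(R^{d-d\delta}(N_0M)^d\big).$$
This is also at most $\kappa R^dM^{d-1}/8$ once $R$ is a large enough polynomial in $N_0$. Rounding then recovers the integer $\alpha(\Gamma)$. This completes the proof of Theorem 3. ∎

## 5 Analysis of the Burer–Monteiro approach

Above the threshold, the SDP may still be tight for the data at hand, so it matters how cheaply it can be solved. By (2.4), a feasible $Y$ is a *second-order critical point* of (2.3) exactly when some multiplier matrix $S$ satisfies
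$$SY=Z,\qquad\langle\Xi,S\Xi\rangle\ge0\ \text{ whenever }\langle\Xi_i,Y_i\rangle=0\text{ for every row }i. \tag{5.1}$$

**Theorem 4.** *The following hold.*

1. *Let $p\ge3$, and let $G$, $\lambda$ and $\mathbf z$ be arbitrary. For every second-order critical point $Y$ of (2.3), the matrix $W(Y)$ solves (2.2) and has rank at most 2.*
2. *If in addition the SDP is tight and the $z_i$ are not all equal up to sign, then $Y=[\widehat{\mathbf g},0,\dots,0]$, where $\widehat{\mathbf g}$ solves (2.1).*
3. *For $p=2$, there are instances on cycles with second-order critical points that are not global minimizers.*

Thus $p=3$, the value that Cucuringu and Tyagi chose empirically, is the smallest rank that always works. No genericity assumption is needed in part 1.

**Proof of Theorem 4.** *Part 1.* Let $\mathbf u$ be the first column of $Y$. Identify the other columns with a real $n\times q$ matrix $X$, where $q=2p-2\ge4$. By (5.1), $S\mathbf u=\mathbf z$ and $SX=0$. Also, $\langle\Xi,S\Xi\rangle\ge0$ for every real $n\times q$ matrix $\Xi$ with $\Xi_i\perp X_i$ for all $i$. If $X=0$, this says that $S\succeq0$, and we are done.

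Suppose $X\ne0$, and put $\psi_i=\|X_i\|_2$. On the support of $\boldsymbol\psi$, define
$$\omega_i=X_i/\psi_i,\qquad P_i=I-\omega_i\omega_i^T,\qquad c_{ij}=\omega_i^T\omega_j .$$
We average over test directions as in Markdahl et al. (2018) and McRae and Boumal (2024). Take $\Xi_i=\psi_iP_i\mathbf e$ on the support and $\Xi_i=0$ elsewhere, and sum over $\mathbf e$ in an orthonormal basis of $\mathbb R^q$. Since $\operatorname{tr}(P_iP_j)=q-2+c_{ij}^2$, we obtain
$$\sum_{i,j}S_{ij}\psi_i\psi_j(q-2+c_{ij}^2)\ge0 .$$
Subtracting $(q-1)\langle X,SX\rangle=0$ gives
$$\sum_{i,j}S_{ij}\psi_i\psi_j(1-c_{ij})(q-2-c_{ij})\ge0 .$$
The diagonal terms vanish, and $S_{ij}=-\lambda$ on edges. Hence $c_{ij}=1$ on every edge within the support.

Let $\mathcal K$ be a connected component of the support, let $\omega$ be the common value of $\omega_i$ on it, and put $\boldsymbol\psi'=\boldsymbol\psi\circ\mathbf 1_{\mathcal K}$. From $SX=0$ we get $(S\boldsymbol\psi')_i=0$ for $i\in\mathcal K$.

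If $\mathcal K\ne V$, choose $j\notin\mathcal K$ adjacent to $\mathcal K$. Then $X_j=0$ and $(S\boldsymbol\psi')_j<0$. For a unit vector $\mathbf e\perp\omega$, the direction $\Xi=(\boldsymbol\psi'+\theta\mathbf e_j)\mathbf e^T$ is admissible, and
$$\langle\Xi,S\Xi\rangle=2\theta(S\boldsymbol\psi')_j+\theta^2S_{jj}<0$$
for small $\theta>0$. This contradicts (5.1).

So $\mathcal K=V$ and $X=\boldsymbol\psi\omega^T$, and $\boldsymbol\psi$ is a positive null vector of $S$. By Perron–Frobenius, $S\succeq0$. Hence $W(Y)$ is optimal, and its rank is at most 2.

*Part 2.* Suppose that $X\ne0$ and that $\mathbf g\in\mathcal C_n$ has $F(\mathbf g)=F(Y)$. By (2.4), $\mathbf g=\mathbf u+c\boldsymbol\psi$ for some $c\in\mathbb C$. Here $c\ne0$, since $|u_i|<1$. The equations $|g_i|^2=|u_i|^2+\psi_i^2$ give
$$2\operatorname{Re}(\bar c\,\mathbf u)=(1-|c|^2)\boldsymbol\psi .$$
Applying $S$ yields $\operatorname{Re}(\bar c\,\mathbf z)=0$, so all the $z_i$ are equal up to sign. As this is excluded, $X=0$.

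Part 3 is proved in Appendix B. ∎

## 6 Related work

### 6.1 Denoising modulo samples

Problem (2.1), its SDP relaxation and the factorized form come from Cucuringu and Tyagi (2020). Their guarantees concern a trust-region relaxation, whose analysis was refined by Tyagi (2022). The closest predecessor of Theorem 1 is the tightness theorem of Fanuel and Tyagi (2022). Certificates of the form (2.4) are standard in angular synchronization (Bandeira et al., 2017).

Beinert et al. (2023) simplified the relaxation of Condat (2022), using the Schur complement that also appears in Corollary 1. They observed tightness numerically and left its proof open.

### 6.2 Hardness and computational thresholds

Zhang and Huang (2006) proved NP-hardness of unit-modulus quadratic programs in which the matrix is part of the input. Cremers and Strekalovskiy (2013) proved NP-hardness for discretized cyclic regularizers. In Theorem 3, the lattice and $\lambda$ are fixed, $\lambda$ may be arbitrarily close to the tractable range, and only the samples vary.

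Sharp computational thresholds are familiar in approximate counting. They occur for the hard-core model (Weitz, 2006; Sly, 2010) and for Ising models under a spectral condition (Eldan et al., 2022; Galanis et al., 2024). Encoding bits by coexisting phases is the idea behind Sly's reduction. Passing from independent sets to planar Ising models in a field follows Barahona (1982). The two ground states in an alternating field are the classical spin-flop effect; see D'Achille et al. (2022).

### 6.3 Low-rank landscapes

For generic costs, a rank of order $\sqrt n$ suffices (Boumal et al., 2016). Without a data term, Markdahl et al. (2018) showed that spheres of dimension at least 2 have no spurious minima on any connected graph. McRae and Boumal (2024) extended this to orthogonal synchronization with small noise. Real costs with nonpositive off-diagonal entries are also studied in arXiv:2612.40367.

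Our cost matrix has an arbitrary complex row and column, so we apply the averaging argument only to the coordinates orthogonal to the data. The resulting alternative, that $\boldsymbol\psi$ is either zero or positive, parallels the theory of harmonic maps into a hemisphere (Sandier and Shafrir, 1994).

## 7 Concluding remarks and future work

On image grids of dimension at least two, uniqueness of the minimizer for all data, tightness of the SDP for all data, and (unless P = NP) tractability end at the same value of $\lambda$. The SDP itself can be solved through a rank-3 factorization for every $\lambda$. Several questions remain.

- For Chebychev grids of radius $k\ge2$, we determined the tightness threshold but not the hardness threshold. The two need not coincide.
- Theorem 3 is a worst-case statement. It does not determine the complexity for random noise at a fixed $\lambda>1/\Lambda$.
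- Theorem 4 describes the landscape but gives no convergence rate. It would be useful to know whether the SDP can be solved in near-linear time for every fixed $\lambda$.

## A Proof of Proposition 1

Unless stated otherwise, constants depend only on $d$, the type of grid and $\lambda$.

### A.1 Blocks and phases

Let $s_x=(-1)^{x_1}$ on the Chebychev grid, and $s_x=(-1)^{x_1+\dots+x_d}$ on the nearest-neighbor grid. Put $\rho=1/(\lambda\Lambda)<1$ and $\phi=\sqrt{1-\rho^2}$. The two *phases* are
$$g^\sigma_x=\rho s_x+\iota\sigma\phi,\qquad\sigma=\pm1 .$$
Given $\mathbf g$, the *sign* of a vertex is $\operatorname{sg}(x)=1$ if $\operatorname{Im}g_x\ge0$, and $\operatorname{sg}(x)=-1$ otherwise.

A *block* is a translate of $\{0,1\}^d$. Its *energy* is
$$e_B=2^{-d}\sum_{x\in B}|g_x-z_x|^2+\lambda\sum_{\{x,x'\}\subset B}w_{xx'}|g_x-g_{x'}|^2-(2-\rho),\qquad w_{xx'}=2^{\|x-x'\|_1-d},$$
where the second sum runs over edges. A vertex lies in $2^d$ blocks and an edge lies in $1/w_{xx'}$ blocks. So on the periodic grid,
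$$F(\mathbf g)=(2-\rho)n+\sum_Be_B .$$
The function $e_B$ is bounded and Lipschitz in $(\mathbf g,\mathbf z)$. Call $B$ *pure* if $\mathbf z=\mathbf s$ on $B$.

**Lemma 2.** *There is a constant $C_0$ such that every pure block satisfies*
$$C_0^{-1}e_B\le\min_\sigma\max_{x\in B}|g_x-g_x^\sigma|^2\le C_0e_B .$$
*In particular, $|g_x-g_x^{\operatorname{sg}(x)}|^2\le C_0e_B$ for $x\in B$, and $e_B\ge c_0:=\phi^2/C_0$ unless the sign is constant on $B$.*

*Proof.* Fix $x\in B$. The sum of $2^{\|x-x'\|_1}$ over the neighbors $x'\in B$ with $s_{x'}=-s_x$ is $2\cdot3^{d-1}$ on the Chebychev grid and $2d$ on the nearest-neighbor grid. In both cases it equals $\Lambda/2$. So $\mathbf s$ is an eigenvector of the $w$-weighted Laplacian of $B$, with eigenvalue $2^{-d}\Lambda$. Expanding the square gives
$$e_B=\lambda\sum w_{xx'}|v_x-v_{x'}|^2,\qquad\mathbf v=\mathbf g-\rho\mathbf s .$$
Since $\mathbf v$ is constant in each phase, the first inequality follows.

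For the second, let $v$ be any one entry of $\mathbf v$ on $B$. As $B$ is connected, all entries are within $O(\sqrt{e_B})$ of $v$. As $\mathbf s$ takes both signs on $B$, we get $|v\pm\rho|^2=1+O(\sqrt{e_B})$ for both signs. Therefore $\operatorname{Re}v=O(\sqrt{e_B})$ and $|\operatorname{Im}v|=\phi+O(\sqrt{e_B})$.

The last claims hold because $g_x^{\operatorname{sg}(x)}$ is the phase nearest to $g_x$, and the other phase is at distance at least $\phi$. ∎

The same lemma holds for blocks with $\mathbf z=-\mathbf s$, with the phases $-\rho\mathbf s\pm\iota\phi$. We call these blocks pure as well.

### A.2 Weak couplings of both signs

Fix a direction $a$. A *wall* is a unit-modulus function $\zeta$ on $\mathbb Z^d$ that is 2-periodic in each coordinate $b\ne a$ and equals $\mathbf s$ when $|x_a|$ is large. The *rod*
$$\mathcal R_t=\{x:|x_a|\le t,\ x_b\in\{0,1\}\text{ for }b\ne a\}$$
is a chain of $2t$ blocks. Its *layers* are the level sets of $x_a$.

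Let $U_t(\sigma,\tau)$ be the minimum total energy of these blocks with data $\zeta$, subject to $\mathbf g=\mathbf g^\sigma$ on the first layer and $\mathbf g=\mathbf g^\tau$ on the last. For large $t$ it is nonincreasing in $t$, since we can extend by the phases at no cost. It is bounded below, since all but a fixed number of blocks are pure. So it has a limit, which we expand as
$$U(\sigma,\tau)=U_0+h\sigma+h'\tau+J\sigma\tau .$$
Write $\operatorname{osc}U=\max U-\min U$.

**Lemma 3.** *For every $\eta>0$ and every direction, there are walls $\zeta^+$ and $\zeta^-$ whose values are roots of unity, both with $\operatorname{osc}U<\eta$, such that $J>0$ for $\zeta^+$ and $J<0$ for $\zeta^-$.*

*Proof.* For $\epsilon=\pm1$ and an integer $r\ge1$, define
$$\zeta^{r,\epsilon}_x=\begin{cases}s_x,&x_a<-r,\\1,&|x_a|\le r,\\\epsilon s_x,&x_a>r.\end{cases}$$
Define $U_t$ for these data using the phases $\epsilon\rho\mathbf s+\iota\tau\phi$ on the last layer. The data are real, so conjugation gives $U_t(\sigma,\tau)=U_t(-\sigma,-\tau)$. Put $D_t=U_t(+,-)-U_t(+,+)$. Then $J=-\frac12\lim D_t$ and $\operatorname{osc}U=2|J|$.

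*Step 1: $|D_t|=O(r^{-1/2})$.* Add $2-\rho$ to the energy of each of the $2r$ middle blocks. Each of these energies is then at least $2^{-d}\sum_{x\in B}|g_x-1|^2$. All other blocks except two are pure.

The configuration equal to 1 in the middle and to the prescribed phases outside has modified energy $O(1)$. So in a minimizer, the middle blocks and the pure blocks have total modified energy $O(1)$. In particular, some middle block has $|g_x-1|=O(r^{-1/2})$ throughout.

Conjugate $\mathbf g$ on the second layer of that block and on all later layers. This flips $\tau$ and changes the energy of that block only, by $O(r^{-1/2})$.

*Step 2: for fixed $r$, $D_t$ is bounded below by a positive constant.* Let $\mathbf g$ attain $U_t(+,-)$. Put $q_x=|\operatorname{Im}g_x|$ and $\tilde g_x=\operatorname{Re}g_x+\iota q_x$. This folding lowers $|g_x-g_{x'}|^2$ by $4q_xq_{x'}$ on edges whose ends have opposite signs, and it changes no other term. Moreover, $\tilde{\mathbf g}$ is admissible for $U_t(+,+)$. Hence $D_t\ge0$, the folding gains at most $D_t$, and $\tilde{\mathbf g}$ is within $D_t$ of optimal.

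We claim that all adjacent $x,x'$ satisfy
$$q_{x'}\le C\big(q_x+\sqrt{D_t}\big). \tag{A.1}$$
This is trivial if $q_x\ge\phi$. Otherwise $x$ is not in an end layer, and $|\operatorname{Re}g_x|>\rho$. As a function of $\tilde g_x$, the energy is $-2\operatorname{Re}(\bar b\,\tilde g_x)$ plus a constant. Here $b$ is a combination of $\zeta_x$ and the neighboring values of $\tilde{\mathbf g}$, with coefficients between two positive constants. In particular, $|b|=O(1)$ and $q_{x'}=O(\operatorname{Im}b)$.

The second derivative of the energy in the angle of $\tilde g_x$ is bounded. By near-optimality, the first derivative is therefore $O(\sqrt{D_t})$. It equals $2(q_x\operatorname{Re}b-\operatorname{Re}g_x\operatorname{Im}b)$, and (A.1) follows.

By Step 1 and Lemma 2, all but $O(1)$ pure blocks have $q\ge\phi/2$ throughout. So every vertex is within $O(r)$ steps of a vertex with $q\ge\phi/2$. Iterating (A.1) gives $q_x+\sqrt{D_t}\ge2\vartheta$ for all $x$, where $\vartheta=\vartheta(r)>0$.

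Thus either $D_t\ge\vartheta^2$, or $q_x\ge\vartheta$ everywhere. In the second case, the boundary conditions force an edge whose ends have opposite signs. Folding gains at least $\lambda2^{-d}\vartheta^2$ on that edge, which again bounds $D_t$ from below.

By Steps 1 and 2, for large $r$ both patterns $\zeta^{r,\pm1}$ have $J<0$ and $\operatorname{osc}U<\eta$. Fix such an $r$, and take $\zeta^-=\zeta^{r,+1}$.

*Step 3: reversing the sign.* Let $\zeta=\zeta^{r,-1}$, and let $\ell$ be even. Define
$$\omega_x=e^{\iota\pi(x_a-r-1)/\ell}\quad\text{for }r+1\le x_a\le r+1+\ell,$$
with $\omega_x=1$ before this range and $\omega_x=-1$ after it. Then $\zeta^+=\omega\zeta$ is a wall. The substitution $\mathbf g=\omega\circ\mathbf g'$ turns the boundary signs $(\sigma,\tau)$ for $\zeta^+$ into $(\sigma,-\tau)$ for $\zeta$.

The energies of $(\mathbf g,\zeta^+)$ and $(\mathbf g',\zeta)$ differ only on the $\ell$ blocks where $\omega$ varies. These blocks are pure for $\zeta$. On each of them the difference is
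$$\frac\pi\ell\,j_B+O(\ell^{-2}),\qquad j_B=2\lambda\sum w_{xx'}\operatorname{Im}\big(\overline{g'_x}\,g'_{x'}\big),$$
where the sum runs over the edges of $B$ with $x'_a=x_a+1$.

Group these blocks into consecutive pairs $B,B'$. If $\mathbf g'$ is a single phase on $B\cup B'$, then $j_B+j_{B'}=0$. Indeed, reflection in the shared layer preserves the phase and reverses the orientation of these edges. In general, Lemma 2 shows that $\mathbf g'$ is within $O(\sqrt{e_B+e_{B'}})$ of a single phase on $B\cup B'$. Hence $|j_B+j_{B'}|=O(\sqrt{e_B+e_{B'}})$.

Let $\mathcal E$ be the total energy of $(\mathbf g',\zeta)$ on its pure blocks. By Cauchy–Schwarz, the two rod energies differ by $O(\ell^{-1/2}(1+\mathcal E))$. Also, $\mathcal E$ exceeds the rod energy of $(\mathbf g',\zeta)$ by at most $O(r)$. Taking minima, for large $\ell$ and uniformly in large $t$,
$$U_t^{\zeta^+}(\sigma,\tau)=U_t^{\zeta}(\sigma,-\tau)+O(r\ell^{-1/2}).$$
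So $\zeta^+$ has $J>0$ and $\operatorname{osc}U<\eta$ when $\ell$ is large. ∎

### A.3 Lower bounds for arbitrary configurations

The next lemma removes the boundary conditions from a rod. Its implied constants may depend on the wall.

**Lemma 4.** *Let a wall have $\operatorname{osc}U<c_0$, and let $t$ be large. Every configuration on $\mathcal R_t$ has energy at least $\min U_t-O(1/t)$. If its sign is $\sigma$ throughout the first layer and $\tau$ throughout the last, its energy is at least $U_t(\sigma,\tau)-O(1/t)$.*

*Proof.* We may assume that the energy is at most $\max U_t=O(1)$. At each end of the rod there is a stretch of $t-O(1)$ pure blocks, and each stretch contains a block of energy $O(1/t)$. By Lemma 2, the signs on these two blocks are constant, say $\sigma'$ and $\tau'$.

Overwrite $\mathbf g$ by $\mathbf g^{\sigma'}$ from the first layer through the outer layer of the first chosen block. Do the same with $\mathbf g^{\tau'}$ at the other end. By Lemma 2, the chosen blocks still have energy $O(1/t)$, and the blocks beyond them now have energy zero. The original energy was therefore at least
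$$U_t(\sigma',\tau')+\mathcal E_{\rm out}-O(1/t),$$
where $\mathcal E_{\rm out}\ge0$ is the original energy of the blocks beyond the chosen ones. This proves the first claim.

For the second, suppose $(\sigma',\tau')\ne(\sigma,\tau)$. Then one of those outer blocks had nonconstant sign, so $\mathcal E_{\rm out}\ge c_0>\operatorname{osc}U_t$. ∎

We also need that a cube of alternating data behaves like a single spin.

**Lemma 5.** *Let $Q$ be a cube with $M'$ vertices per side, where $2\le M'\le M$, and with data $\mathbf s$. Let $\mathcal E$ be the total energy of its blocks, and let $\sigma$ be the majority sign on $Q$. There is a constant $C_1$ such that at most $C_1\mathcal E$ vertices on the faces of $Q$ have sign $-\sigma$, and*
$$\Big|\sum_{x\in Q}\operatorname{Im}g_x-\sigma\phi|Q|\Big|\le C_1(M\mathcal E+M^{d-1}).$$

*Proof.* Let $P$ be the number of axis-parallel edges whose ends have opposite signs. By Lemma 2, $P=O(\mathcal E)$. Let $u$ be the number of vertices of sign $-\sigma$.

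Join each ordered pair of vertices by the path that corrects their coordinates one after another. Each edge lies on at most $M'^{\,d+1}$ of these paths, and at least $uM'^{\,d}/2$ pairs have opposite signs. Hence $u\le2M'P$.

Consider a minority vertex on a face, and the line through it perpendicular to that face. This line either contains a sign change or consists of $M'$ minority vertices. So each face has at most $P+u/M'\le3P$ minority vertices.

Finally, by Lemma 2 and Cauchy–Schwarz, the left side of the display is at most
$$2u+\sum_{x\in Q}|g_x-g_x^{\operatorname{sg}(x)}|=O\big(M\mathcal E+\sqrt{M^d\mathcal E}\big).$$
The claim follows from $2\sqrt{M^d\mathcal E}\le M\mathcal E+M^{d-1}$. ∎

### A.4 The construction

Put $C_2=(2d+2)/\phi$ and $C_3=(d2^d+2C_2)C_1$, and let $\eta=\min\{c_0,1/C_3\}$. Fix the $2d$ walls that Lemma 3 provides for this $\eta$. Fix a rational $\kappa\in(0,\eta)$ smaller than $|J|/4$ for each of them. From now on, implied constants may depend on the walls.

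Take $t_0$ large. In particular, for $t\ge t_0$ each $U_t$ has oscillation less than $\eta$, and its $\sigma\tau$ coefficient is within $|J|/2$ of $J$. Call a quantity *negligible* if it is $O(N^dM^{d-1}/t)$. Note that $t^2M^{d-2}=M^{d-1}/t$.

*The data.* For $i\in(\mathbb Z/N)^d$, define the *cell* $Q_i=Mi+\{t,\dots,M-t\}^d$, and write $|Q|$ for its size. The *joint* between $Q_i$ and $Q_{i+\mathbf e_a}$ is
$$\{x:\ |x_a-M(i_a+1)|\le t,\quad t\le x_b-Mi_b\le M-t\ \text{ for }b\ne a\}.$$
Its end layers are faces of these two cells. Distinct joints meet only inside cells.

Cut each joint into two vertex-disjoint parts by a hyperplane perpendicular to some direction $b\ne a$. This is where we use $d\ge2$. Put $\zeta^+$ on one part and $\zeta^-$ on the other, both translated by $M(i_a+1)\mathbf e_a$. This translation preserves $\mathbf s$, because $M$ is even. Put $\mathbf s$ everywhere else. The resulting data $\mathbf z^0$ equal $\mathbf s$ on all cells.

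The blocks inside each part split into rods. Reducing the transverse coordinates modulo 2 identifies each rod with $\mathcal R_t$, and preserves the weights, the data and the phases. Only $O(N^dt^2M^{d-2})$ blocks lie in neither a cell nor a rod, so their energy is negligible.

The final data are
$$z_x=s_x\sqrt{1-\beta_i^2}+\iota\beta_i\quad\text{for }x\in Q_i,$$
and $z_x=z^0_x$ elsewhere, with real $\beta_i$ to be chosen.

*Choice of parameters.* Define
$$\Phi(\boldsymbol\sigma)=\sum_{\rm rods}U_t(\sigma_i,\sigma_{i+\mathbf e_a})-2\phi|Q|\sum_i\beta_i\sigma_i ,$$
where each rod uses its own wall and the two cells that it joins. The values of $U_t$ can be computed within $O(1/t)$ in time polynomial in $t$. To do so, restrict the free angles to a mesh of width $t^{-2}$ and use dynamic programming over the layers.

As the cut moves across a joint, the coefficient of $\sigma_i\sigma_{i+\mathbf e_a}$ in $\Phi$ moves from below $-\kappa M^{d-1}$ to above $\kappa M^{d-1}$, in steps of size $O(M^{d-2})$. Place the cut so that this coefficient is $\kappa M^{d-1}J_{i,a}+O(M^{d-1}/t)$.

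Next choose $\beta_i$ so that the coefficient of $\sigma_i$ is $\kappa M^{d-1}h_i+O(M^{d-1}/t)$. The rods contribute at most $2d\eta M^{d-1}$ in absolute value to this coefficient, and $|Q|\ge M^d/2$. Hence
$$|\beta_i|\le C_2\eta/M. \tag{A.2}$$
With these choices, $\Phi$ equals $\kappa M^{d-1}H$ plus a computable constant, up to a negligible error.

It remains to show that $\min_{\mathbf g}\sum_Be_B$ and $\min\Phi$ differ negligibly. Let $\mathcal E_i$ and $\mathcal E_{\mathcal R}$ be the energies of a cell and of a rod, computed with the data $\mathbf z^0$. Since $\sqrt{1-\beta_i^2}=1+O(M^{-2})$, we have, up to a negligible error,
$$\sum_Be_B=\sum_i\mathcal E_i+\sum_{\rm rods}\mathcal E_{\mathcal R}-2\sum_i\beta_i\sum_{x\in Q_i}\operatorname{Im}g_x. \tag{A.3}$$

*Upper bound.* Given $\boldsymbol\sigma$, put $\mathbf g^{\sigma_i}$ on $Q_i$. On each part of a joint, put a minimizer for $U_t(\sigma_i,\sigma_{i+\mathbf e_a})$, extended 2-periodically in the transverse directions. Assign the remaining vertices arbitrarily. The right side of (A.3) then equals $\Phi(\boldsymbol\sigma)$.

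*Lower bound.* Given any $\mathbf g$, let $\sigma_i$ be its majority sign on $Q_i$. Call a rod *bad* if one of its end layers contains a minority vertex of the adjoining cell. By Lemma 5, there are at most $d2^dC_1\sum_i\mathcal E_i$ bad rods.

By Lemma 4, a rod that is not bad has energy at least $U_t(\sigma_i,\sigma_{i+\mathbf e_a})-O(1/t)$. A bad rod falls short of this bound by at most $\eta$. By Lemma 5 and (A.2), replacing $\sum_{x\in Q_i}\operatorname{Im}g_x$ by $\sigma_i\phi|Q|$ changes (A.3) by at most $2C_1C_2\eta\,\mathcal E_i+O(M^{d-2})$. Therefore, up to a negligible error,
$$\sum_Be_B\ \ge\ \Phi(\boldsymbol\sigma)+(1-C_3\eta)\sum_i\mathcal E_i\ \ge\ \min\Phi .$$

Finally, rounding each sample $y_x$ to a rational number within $1/n$ changes $F$ by $O(1)$. This proves (4.1). ∎

## B Proof of Theorem 4, part 3

Take the cycle $\mathbb Z/n$ with $n=4m$ large, and let $\lambda=1$ and $z_j=\iota^j$. The eigenvalues of $L$ are $\mu_k=2-2\cos(2\pi k/n)$, and $\mu_m=2$. Put
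$$\rho=\frac1{2-\mu_1},\qquad\phi=\sqrt{1-\rho^2},\qquad Y_j=\big(\rho\,\iota^j,\ \phi\,e^{2\pi\iota j/n}\big),\qquad S=L-\mu_1I .$$
Then $SY=Z$. The point $Y$ is not optimal, since replacing its second column by $\phi\mathbf 1$ lowers $F$. We check the second-order condition in (5.1).

Let $\Xi=[\boldsymbol\alpha,\boldsymbol\beta]$ be admissible. Write $\alpha_j=\sum_k\hat\alpha_ke^{2\pi\iota jk/n}$, and likewise for $\boldsymbol\beta$. Then
$$\frac1n\langle\Xi,S\Xi\rangle=P-\mu_1\big(|\hat\alpha_0|^2+|\hat\beta_0|^2\big),\qquad P=\sum_{k\ne0}(\mu_k-\mu_1)\big(|\hat\alpha_k|^2+|\hat\beta_k|^2\big).$$
Every term of $P$ is nonnegative. In Fourier coordinates, the constraints $\langle\Xi_j,Y_j\rangle=0$ read
$$\rho\big(\hat\alpha_{m+k}+\overline{\hat\alpha_{m-k}}\big)+\phi\big(\hat\beta_{1+k}+\overline{\hat\beta_{1-k}}\big)=0\qquad\text{for all }k.$$

At the frequencies $2m$, $m\pm1$ and $1-m$, the weights $\mu_k-\mu_1$ are bounded away from zero. So the Fourier coefficients there are $O(\sqrt P)$. The constraints for $k=m$ and $k=1$ now give
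$$|\hat\alpha_0|=O(\sqrt P),\qquad|\hat\beta_0|\le|\hat\beta_2|+O(\sqrt P)\le\big((\mu_2-\mu_1)^{-1/2}+O(1)\big)\sqrt P .$$
As $n\to\infty$, we have $\mu_1\to0$ and $\mu_1/(\mu_2-\mu_1)\to1/3$. Hence
$$\frac1n\langle\Xi,S\Xi\rangle\ge\big(\tfrac23-o(1)\big)P\ge0$$
for all large $n$, and $Y$ is a second-order critical point. ∎
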